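# Sharp Generalisation Bounds for $\ell_p$ Slack Norm Support Vector Data Description with Fixed or Tuned Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector data description (SVDD) with an $\ell_p$ slack penalty learns a hyper-sphere around a target class. Its known error bound has a complexity term that decays as $n^{-1/2}$ in the sample size and grows exponentially in $p$. In this study, we show that the test error is at most the training margin error, plus a sampling term, plus a constant multiple of $B_\kappa^2\|\boldsymbol\alpha\|_1/(\gamma n)$. Here $B_\kappa^2$ bounds the kernel, $\gamma$ is the margin, and the dual solution satisfies $\|\boldsymbol\alpha\|_1=1$ in the pure one-class setting. Unlike in the optimal uniform margin bounds, the complexity is linear in $1/\gamma$, carries no logarithm and does not appear under a square root.

The complexity term stays the same when $p$ and the trade-off parameters are tuned arbitrarily on the training set. Lower bounds show that it is of optimal order for every $p\ge1$.

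## 1. Introduction

In one-class classification, a description of normal data is learned mostly or entirely from normal examples, and objects that do not fit it are flagged. The SVDD method [2] uses a hyper-sphere in a kernel space as the description and charges each violating training object for its slack. Rahimzadeh Arashloo [1] replaced the linear charge by the $p$-th power of the slack and treated $p\ge1$ as a tunable parameter.

The main theorem of [1] concerns the probability $L$ that a test object violates the learned sphere by more than a margin $\upsilon$. It states that, with confidence $1-\Delta$,

$$
L\le \frac{\|\boldsymbol\zeta\|_p^p}{n\upsilon^p}+\frac{4pBB_\kappa}{\upsilon^p\sqrt n}\,(B^2+3B_\kappa^2+R^2)^{p-1}+3\sqrt{\frac{\ln(2/\Delta)}{2n}},\tag{1}
$$

where $\boldsymbol\zeta$ collects the slacks, $R$ is the radius and $B$ bounds the norm of the centre. The argument behind Eq. 1 treats the learned sphere as an arbitrary member of a function class. In this work, we use its optimality conditions instead. In the pure one-class setting, this replaces the middle term of Eq. 1 by one of order $pB_\kappa^2/(\upsilon n)$, up to a logarithm that disappears if the first term is doubled.

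### 1.1. Contributions

- We prove an error bound for $\ell_p$-SVDD in which the training error has coefficient one and the complexity enters only at order $1/n$. It covers every $p\ge1$, all trade-off parameters and labelled negative samples.
- We show that tuning these parameters on the training set, over their whole range, affects only the logarithm in the sampling term.
- We deduce bounds in the form of Eq. 1 whose complexity is linear in $p$.
- We give lower bounds for the method itself, which show that the complexity term and the factor $p$ are necessary.

### 1.2. Organisation

Section 2 reviews existing bounds. Section 3 fixes the learning problem and the notation. Section 4 states and proves the new bounds. Section 5 examines their tightness and their limitations, and Section 6 concludes.

## 2. Prior work

Existing guarantees are either uniform over a function class or specific to an algorithm.

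The uniform ones include Eq. 1, the analysis of its large-margin extension [3] and the covering-number bound for the one-class SVM [4]. For unit-length features a sphere acts as a half-space, and the strongest uniform margin bound is that of Larsen and Schalburg [6]. With training margin error $\hat L$ and margin $\gamma$, it reads

$$
L\le\hat L+C\sqrt{\frac{\hat L}{n}\Big(\frac{\ln(e/\hat L)}{\gamma^2}+\ln\frac e\Delta\Big)}+\frac Cn\Big(\frac{\ln(e\gamma^2n)}{\gamma^2}+\ln\frac e\Delta\Big).\tag{2}
$$

It matches the lower bound of [5], so it cannot be improved for all half-spaces at once.

Among algorithm-specific results, leave-one-out arguments [7, 8] bound the *expected* error of kernel machines through slacks and dual variables. They suggest our complexity term, as do the core-sets of size $O(1/\gamma)$ for enclosing balls [9]. Compression arguments give high-confidence bounds for SVDD [10], recently with deviation $O(n^{-1/2})$ [11]. These count every support vector as an error, however small its slack and its dual variable. The sharp bound for uniformly stable algorithms [12] multiplies the stability parameter by $\ln(1/\Delta)$. That parameter need not be small for SVDD, where one object can move the sphere by a constant amount.

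The closest work is that of Hanneke and Kontorovich [13]. They prove the optimal bound $C(\gamma^{-2}+\ln(1/\Delta))/n$ for the hard-margin SVM without intercept on separable data. They count deletion sets by an entropy induction driven by the variance of the solution, and turn the count into a tail bound with a ghost sample. Theorem 3 below adapts their induction, and Theorem 4 builds on their ghost-sample reduction.

Their result involves no training error, and their count loses a constant factor for each deleted point. To keep coefficient one on the training error, we make that factor depend on the penalty and let only a small random part of the sample vary. Further arguments handle the unregularised radius and the data-dependent penalty.

## 3. Methodology

### 3.1. Preliminaries

Let $(\mathbf x_i,y_i)_{i=1}^n$ be i.i.d. with $y_i\in\{\pm1\}$. In the pure one-class setting all labels are $+1$. Let $\phi$ be the feature map of a kernel with $\kappa(\mathbf x,\mathbf x)\le B_\kappa^2$. For a centre $\mathcal O$ and a squared radius $R^2$, put $b=R^2-\|\mathcal O\|^2$ and define the violation

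$$
u(\mathbf x,y)=y\big(\|\phi(\mathbf x)-\mathcal O\|^2-R^2\big)=y\big(\kappa(\mathbf x,\mathbf x)-2\langle\mathcal O,\phi(\mathbf x)\rangle-b\big).\tag{3}
$$

Write $u_i=u(\mathbf x_i,y_i)$ and $\zeta_i=\max\{u_i,0\}$. Given $p\ge1$ and $c_+,c_->0$, the $\ell_p$-SVDD method minimises $R^2+\sum_ic_{y_i}\zeta_i^p$. As in the dual problem solved in [1], $R^2$ is a free real variable. The objective is convex in $(\mathcal O,b)$, and its optimality conditions are

$$
\mathcal O=\sum_i\alpha_iy_i\phi(\mathbf x_i),\qquad\sum_i\alpha_iy_i=1,\qquad\alpha_i=\begin{cases}0,&u_i<0,\\ pc_{y_i}u_i^{p-1},&u_i>0.\end{cases}\tag{4}
$$

At $u_i=0$, the multiplier $\alpha_i$ is zero if $p>1$ and lies in $[0,c_{y_i}]$ if $p=1$. Hence an object that belongs to two training sets, solved with the same parameters, satisfies

$$
(\alpha_i-\alpha_i')(u_i-u_i')\ge0.\tag{5}
$$

All bounds are asserted on the event that a solution exists, and the solution is chosen measurably. For $p=1$ the optimal radius may not be unique. We then take one for which the sphere passes through a training object, such as the largest.

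### 3.2. Parameters and error measures

We call $(p,c_+,c_-)$ *fixed* if they do not depend on the data, and *tuned* if they are an arbitrary measurable function of the training set. Fix $0\le t<\upsilon$, let $\gamma=\upsilon-t$, and define

$$
L=P[u(\mathbf x,y)>\upsilon],\qquad m=\#\{i:\zeta_i>t\},\qquad K=\frac{B_\kappa^2\|\boldsymbol\alpha\|_1}{\gamma}.
$$

The probability is over an independent test object. By Eq. 4, $\|\boldsymbol\alpha\|_1\ge1$, with equality in the pure one-class setting. Throughout, $[N]=\{1,\dots,N\}$, and $C$ denotes an absolute constant that may change between occurrences.

## 4. Generalisation error bound

We first state the main theorem and its consequences.

**Theorem 1.** *With confidence at least $1-\Delta$,*

$$
L\le\frac mn+\frac Cn\Big(K+\sqrt{m\Lambda}+\Lambda\Big),\qquad\Lambda=\ln\frac{e\omega}{\Delta},\tag{6}
$$

*where*

- *for fixed parameters, $\omega=\min\big\{m+1,\ \frac\upsilon\gamma\ln\frac{en}m\big\}$, read as $1$ when $m=0$;*
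- *for tuned parameters, $\omega=(m+1)\ln(en)$.*

**Theorem 2.** *Let $k=pB_\kappa^2\|\boldsymbol\alpha\|_1/\upsilon$. For fixed parameters, each of the following holds with confidence at least $1-\Delta$:*

$$
L\le\frac mn+C\frac Kn+C\sqrt{\frac{\ln(e\upsilon/(\gamma\Delta))}n},\tag{7}
$$

$$
L\le\frac{\|\boldsymbol\zeta\|_p^p}{n\upsilon^p}+C\frac kn\ln\Big(e+\frac nk\Big)+C\sqrt{\frac{\ln(ep/\Delta)}n},\tag{8}
$$

$$
L\le\frac{2\|\boldsymbol\zeta\|_p^p}{n\upsilon^p}+C\,\frac{k+\ln(e/\Delta)}n.\tag{9}
$$

*For tuned parameters, Eqs. 7 and 8 hold with $\Delta/n$ in place of $\Delta$ on their right-hand sides.*

The proofs need two auxiliary theorems: a deterministic count and a moment inequality. From now on we take $B_\kappa=1$. This loses nothing, since dividing $\kappa,R^2,t,\upsilon$ by $B_\kappa^2$ and multiplying $c_\pm$ by $B_\kappa^{2p-2}$ preserves $\boldsymbol\alpha$, $L$, $m$ and $K$.

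### 4.1. Counting deletion sets

For $\beta\ge0$, let $d(\beta)=\max\{1/4,\ e^{-2000\beta/\gamma}\}$.

**Theorem 3.** *Let $a>0$, let $\mathbf e_1,\dots,\mathbf e_N$ be vectors of norm at most one in a Hilbert space, and let $\mathcal D$ be a family of subsets of $[N]$. Each $D\in\mathcal D$ carries a vector $\mathcal O$ and real numbers $(\alpha_i,u_i)_{i\le N}$. Suppose that for all $D,D'\in\mathcal D$, with primes referring to $D'$:*

- *(H1) $0\le\alpha_i\le\beta$, $\sum_i\alpha_i\le a$, and $\alpha_i=0$ for $i\in D$;*
- *(H2) $(\alpha_i-\alpha_i')(u_i-u_i')\ge0$ for $i\notin D\cup D'$;*
- *(H3) $\gamma/2\le u_i'-u_i\le5\langle\mathbf e_i,\mathcal O'-\mathcal O\rangle$ for $i\in D'\setminus D$;*
- *(H4) $\|\mathcal O-\mathcal O'\|^2\le\sum_i(\alpha_i-\alpha_i')(u_i'-u_i)$.*

*Then $\sum_{D\in\mathcal D}d(\beta)^{|D|}\le e^{4000a/\gamma}$.*

**Proof.** Let $D$ be random with any law on $\mathcal D$. Denote its entropy by $H$, and put $V=\mathbb E\|\mathcal O-\mathbb E\mathcal O\|^2$ and $\pi_i=P[i\in D]$. Call $i$ *free* if $0<\pi_i<1$. For free $i$, put

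$$
\sigma_i=\pi_i(1-\pi_i),\qquad\bar\alpha_i=\mathbb E[\alpha_i\mid i\notin D],\qquad\delta_i=\mathbb E[u_i\mid i\in D]-\mathbb E[u_i\mid i\notin D].
$$

By (H3), $\delta_i\ge\gamma/2$, and the two conditional means of $\mathcal O$ are at least $\delta_i/5$ apart. Revealing whether $i\in D$ therefore lowers $V$, on average, by an amount $\tau_i\ge\sigma_i\delta_i^2/25$.

By (H2), $\alpha_i$ and $u_i$ have non-negative covariance given $i\notin D$. Averaging (H4) over two independent copies and using the law of total covariance gives

$$
V\le-\sum_i\operatorname{Cov}(\alpha_i,u_i)\le\sum_{i\text{ free}}\bar\alpha_i\sigma_i\delta_i.\tag{10}
$$

Define

$$
F(x)=500\int_0^x\min\{w^{-2},w^{-2/3}\}\,dw\le2000,\qquad\Phi(V,W)=\frac W\gamma F\Big(\frac V{\gamma W}\Big).
$$

Since $F$ is concave and increasing, $\Phi$ is jointly concave and increasing in $V$. We claim that

$$
\text{(a)}\ \ H\le\Phi(V,\,a+\beta\,\mathbb E|D|),\qquad\text{(b)}\ \ H\le\Phi(V,2a)+\ln4\sum_{i\text{ free}}\pi_i.
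$$

In each case, let $W$ denote the second argument of $\Phi$. We use induction on the number of free indices. If there are none, $H=0$.

Otherwise, reveal whether a free index $i$ belongs to $D$. Both conditional laws have fewer free indices. On average, $W$ is unchanged and the sum in (b) falls by at least $\pi_i$. Let $h$ be the binary entropy. By the chain rule and the concavity of $\Phi$, it suffices to find a free $i$ with

$$
h(\pi_i)\le\Phi(V,W)-\Phi(V-\tau_i,W),\tag{11}
$$

or, in case (b), with $h(\pi_i)\le\pi_i\ln4$. The latter holds whenever $\pi_i>1/2$, so in case (b) we may assume that $\pi_i\le1/2$ for all free $i$.

We then have $\bar\alpha_i\le2\mathbb E\alpha_i$ in case (b), and $\bar\alpha_i\le\mathbb E\alpha_i+\pi_i\beta$ in case (a). In both cases $\sum_{i\text{ free}}\bar\alpha_i\le W$, so Eq. 10 supplies a free $i$ with $\sigma_i\delta_i\ge V/W$. Put $x=V/(\gamma W)>0$ and $z=4\sigma_i\delta_i^2/\gamma^2$. Then

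$$
z\ge\sigma_i,\qquad z\ge x^2,\qquad\tau_i\ge\gamma^2z/100.
$$

For $\pi\le1/2$ we have $h(\pi)\le\pi\ln(e/\pi)\le3\pi^{2/3}$. By symmetry, $h(\pi_i)\le\min\{1,5\sigma_i^{2/3}\}$. Hence

$$
h(\pi_i)\le5z\min\{z^{-1},z^{-1/3}\}\le\frac{zF'(x)}{100}\le\tau_i\,\partial_V\Phi(V,W).
$$

Concavity now gives Eq. 11, and the claim follows.

Finally, take the law proportional to $d^{|D|}$ with $d=d(\beta)$. For this law, $\ln\sum_Dd^{|D|}=H-\ln(1/d)\,\mathbb E|D|$. Apply (b) if $d=1/4$ and (a) otherwise, using $\Phi(V,W)\le2000W/\gamma$. $\square$

### 4.2. A moment inequality

Fix a label $y$, and condition on all labels and on the objects of the other class. The $n_y$ objects of class $y$ remain i.i.d. Let $m_y$ be the number of them with $u_i>t$, and put

$$
L_y=P[u>\upsilon\mid\text{label }y],\qquad\hat q=1-\frac{m_y}{n_y},\qquad\beta=pc_yt^{p-1},\qquad d=d(\beta),
$$

with $\beta=c_y$ when $p=1$. By Eq. 4, an object of class $y$ has $\alpha_i\le\beta$ if $u_i\le t$, and $\alpha_i\ge\beta$ if $u_i>t$.

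**Theorem 4.** *Let $j,r,s$ be positive integers such that $\lambda=j/n_y$ satisfies $24\lambda s\le1$. Let $G$ be the event that a solution exists, $\lambda K\le r$ and $\hat q\ge1/s$. With $q=\max\{1-dL_y,\ 1/(2s)\}$,*

$$
\mathbb E\Big[\mathbf 1_G\Big(\frac{\hat q-2\lambda m_y/n_y}{q}\Big)^j\Big]\le\Omega\,e^{Crs},\tag{12}
$$

*where $\Omega=\min\big\{\frac1\lambda,\ \frac\upsilon\gamma\frac{\ln n}{\ln(1/\lambda)}\big\}$ for fixed parameters and $\Omega=(\ln(en)/\lambda)^C$ for tuned parameters.*

**Proof.** Set

$$
A=\frac{r\gamma}\lambda,\qquad a=6rs\gamma,\qquad\theta=6\lambda s\le\frac14,\qquad g=\Big\lfloor\frac j{480rs}\Big\rfloor.
$$

On $G$ we have $1\le\|\boldsymbol\alpha\|_1\le A$. Let $M$ be the number of class-$y$ training objects with $0\le u_i\le t$.

*Step 1: marking.* Independently of the data, mark a uniformly random ordered $j$-tuple of distinct class-$y$ positions. Call the marked sample *good* if $G$ holds and

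- (G1) every marked object has $u_i\le t$;
- (G2) the multipliers of the marked objects sum to at most $a$;
- (G3) the multipliers of the last $g$ marked objects sum to at most $\gamma/80$;
- (G4) at most $\theta M$ marked objects have $u_i\ge0$.

Given a sample in $G$, condition (G1) has probability at least

$$
\Big(1-\frac{m_y}{n_y-j}\Big)^j\ge\Big(\hat q-\frac{2\lambda m_y}{n_y}\Big)^j.
$$

Given (G1), each eligible object is marked with probability at most $\lambda s$, and is among the last $g$ with probability at most $\lambda sg/j$. By Markov's inequality, each of (G2)–(G4) then fails with probability at most $1/6$. The left-hand side of Eq. 12 is therefore at most $2\,\mathbb E[\mathbf 1_{\rm good}\,q^{-j}]$.

*Step 2: ghost objects.* Let $U$ be the set of unmarked training objects of both classes. Draw $N=4sj$ independent class-$y$ objects $\xi_1,\dots,\xi_N$. For a $j$-element set $I\subseteq[N]$, form a sample $S_I$ by placing $(\xi_i)_{i\in I}$, in order, in the marked positions. Each $S_I$ has the law of the original sample.

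The $\max I-j$ indices in $[\max I]\setminus I$ are called *skipped*. Call $I$ *admissible* if $S_I$ is good and its solution gives $u>\upsilon$ to every skipped object. Let $d_I$ be the value of $d$ for $S_I$, and put

$$
Z=\sum_{I\text{ admissible}}d_I^{\,\max I-j}.
$$

The skipped objects are independent of $S_I$, and $dL_y\ge1-q$. Hence

$$
\mathbb EZ\ge\mathbb E\Big[\mathbf 1_{\rm good}\sum_I(1-q)^{\max I-j}\Big]\ge\tfrac12\,\mathbb E[\mathbf 1_{\rm good}\,q^{-j}].
$$

For the last inequality, note that $\sum_Iq^j(1-q)^{\max I-j}$ is the probability that the $j$-th success in Bernoulli$(q)$ trials occurs by time $N$. The mean waiting time is $j/q\le N/2$, so this probability is at least $1/2$.

It remains to prove $Z\le\Omega e^{Crs}$ for every realisation of the marks, $U$ and $\xi$. The set $I=[j]$ contributes at most one, and we discard it. We split the other admissible sets into cells to which Theorem 3 applies.

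For admissible $I,I'$, write $\rho=\|\mathcal O-\mathcal O'\|$ and give absent objects the multiplier zero. Eqs. 3 and 4 yield

$$
u_l'-u_l=y_l\big(2\langle\mathcal O-\mathcal O',\phi(\mathbf x_l)\rangle+b-b'\big),\qquad2\rho^2=\sum_l(\alpha_l-\alpha_l')(u_l'-u_l),\tag{13}
$$

where $l$ runs over $U$ and all the $\xi_i$.

*Step 3: covering the offsets.* We cover the possible values of $b$ by intervals of length $\gamma/2$. The score $\kappa(\mathbf x,\mathbf x)-2\langle\mathcal O,\phi(\mathbf x)\rangle$ always lies in $[-2A,3A]$. A marked object has $u\le t$ and a skipped one has $u>t$, so

$$
b+yt\in[-2A,3A].\tag{14}
$$

Thus $10r/\lambda+1$ intervals suffice, for fixed or tuned parameters.

For fixed parameters there is a second estimate. Let $a_I$ be the sum of the marked multipliers. If $|b-b'|>2\rho$, then Eqs. 5 and 13 show that the non-zero numbers $y_l(\alpha_l-\alpha_l')$, $l\in U$, share one sign. Since $\sum_l\alpha_ly_l=1$ for both solutions,

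$$
\sum_{l\in U}|\alpha_l-\alpha_l'|=|a_I-a_{I'}|\qquad\text{if }|b-b'|>2\rho.\tag{15}
$$

In that case $\rho\le\|\boldsymbol\alpha-\boldsymbol\alpha'\|_1\le2(a_I+a_{I'})$. Otherwise $|u_l'-u_l|\le4\rho$ for all $l$, and Eqs. 5 and 13 give $2\rho^2\le4\rho(a_I+a_{I'})$. So in all cases

$$
\rho\le2(a_I+a_{I'})\le4a.\tag{16}
$$

Group the admissible sets with $\beta M>0$ by the value of $\lfloor\ln M/\ln(1/(2\theta))\rfloor$. Suppose that one group contains three sets with offsets $b_1<b_2<b_3$ whose consecutive differences exceed $t+8a$.

By (G4), the middle solution has at least $3M_2/4$ unmarked class-$y$ objects with $u\in[0,t]$. By Eqs. 13 and 16, each has $u<0$ under one outer solution and $u>t$ under the other. Its two outer multipliers therefore differ by at least $\beta$. Eq. 15 and (G4) give

$$
\tfrac34\beta M_2\le\beta\theta\max\{M_1,M_3\}\le\tfrac12\beta M_2,
$$

which is impossible. The offsets of each group thus lie in two intervals of length $t+8a\le49rs\upsilon$.

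For the sets with $\beta M=0$, all marked multipliers vanish. By Eqs. 15 and 16, these sets share one centre, and any two with different offsets have the same multipliers on $U$.

- If $p>1$, a positive multiplier determines its violation, so there is only one offset.
- If $p=1$, then $M=0$, so the training object on the sphere belongs to $U$. Given three offsets, the object on the middle sphere would have multiplier zero under one outer solution and a positive multiplier under the other. So there are at most two offsets.

Since $1/\lambda=12s/(2\theta)$ and $2\theta\le1/2$, we have $\ln(1/\lambda)\le5s\ln(1/(2\theta))$. For fixed parameters, therefore, $Crs^2\frac\upsilon\gamma\frac{\ln n}{\ln(1/\lambda)}$ intervals also suffice.

*Step 4: covering the parameters.* For tuned parameters Eq. 5 may fail, and we restore it by rounding. Put $\epsilon=(\gamma/(40A))^2$. Let $\tilde u$ be $u$ rounded down to a multiple of $\epsilon A$, and note that $\epsilon A\le\gamma/4$.

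Define the *levels* to be $0$ and the numbers $A(1+\epsilon)^{-i}$, $i=0,1,\dots$, stopping at the first one below $\epsilon A/n$. Let $\tilde\alpha$ and $\tilde\beta$ be $\alpha$ and $\beta$ rounded down to a level. Then $\|\boldsymbol\alpha-\tilde{\boldsymbol\alpha}\|_1\le2\epsilon A$.

By Eq. 14, the violations of objects with label $y'$ lie in the fixed interval $J_{y'}=yy't+[-5A,5A]$. Consider the pairs $(w,z)$ in which $w\in J_{y'}$ is a positive multiple of $\epsilon A$ and $z$ is a positive level. The *signature* of $I$ records $\tilde\beta$ and, for each label $y'$, which pairs satisfy $pc_{y'}w^{p-1}\ge z$.

For fixed parameters there is one signature. In general, the last condition says that $(\ln w,\ln z)$ lies on or below a line. Lines cut at most $(Q+1)^2$ such subsets from $Q$ points, and here $Q\le C\epsilon^{-2}\ln(n/\epsilon)$. Hence there are at most $(r\ln(en)/\lambda)^C$ signatures.

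If $I$ and $I'$ have the same signature, every object present in both samples satisfies

$$
(\tilde\alpha-\tilde\alpha')(\tilde u-\tilde u')\ge0.\tag{17}
$$

Indeed, suppose that $\tilde u<\tilde u'=w$ and $z=\tilde\alpha>\tilde\alpha'$. Then $0\le u<w\le u'$. Writing $c,c'$ for the trade-off parameters of the object's class, we get

$$
pcw^{p-1}\ge\alpha\ge z>\alpha'\ge p'c'w^{p'-1},
$$

so the signatures differ.

*Step 5: counting within a cell.* A cell consists of admissible sets that share an offset interval, a signature, and a window $\{N_0,\dots,N_0+g\}$ containing $\max I$. At most $1920rs^2$ windows cover $[N]$. To each $I$ in the cell, associate $D=[N_0]\setminus I$, its centre, and the values $(\tilde\alpha_i,\tilde u_i)$ of $\xi_1,\dots,\xi_{N_0}$. We check the hypotheses of Theorem 3, with $\tilde\beta$ in place of $\beta$ and $\mathbf e_i=-y\phi(\xi_i)$.

Condition (H1) follows from (G1) and (G2), and (H2) is Eq. 17.

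Suppose that $i$ belongs to $I$ and is skipped by $I'$. Then $u_i'-u_i>\gamma$. As $|b-b'|\le\gamma/2$, Eq. 13 gives $\langle\mathbf e_i,\mathcal O'-\mathcal O\rangle\ge\gamma/4$. Therefore

$$
\gamma/2\le\tilde u_i'-\tilde u_i\le2\langle\mathbf e_i,\mathcal O'-\mathcal O\rangle+3\gamma/4\le5\langle\mathbf e_i,\mathcal O'-\mathcal O\rangle,
$$

which proves (H3).

For (H4), let $I\ne I'$. These sets have equal size, so the first index at which they differ belongs to one and is skipped by the other. Hence $\gamma/4\le\rho\le2A$. It follows that $|u_l'-u_l|\le4\rho$ and $|\tilde u_l'-\tilde u_l|\le5\rho$ for all $l$. Now consider the sum in Eq. 13.

- Rounding changes it by at most $4\epsilon A\cdot4\rho+2A\cdot\epsilon A\le34\epsilon A^2\le\rho^2/2$.
- After rounding, the terms from $U$ are non-positive, by Eq. 17.
- Elements of $I$ beyond $N_0$ are among its last $g$, and likewise for $I'$. By (G3), the terms with $i>N_0$ total at most $2(\gamma/80)\cdot5\rho\le\rho^2/2$.

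The rounded terms with $i\le N_0$ thus total at least $\rho^2$, which is (H4). This also shows that $I\mapsto D$ is injective on the cell, since $D=D'$ would make all those terms non-positive.

As $d_I\le d(\tilde\beta)\le1$ and $\max I-j\ge|D|$, Theorem 3 bounds the contribution of the cell to $Z$ by $e^{24000rs}$. Multiplying by the number of cells, and absorbing powers of $r$ and $s$ into the exponential, completes the proof. $\square$

### 4.3. Proofs of the main results

**Proof of Theorem 1.**

*Step 1: one class and one marking rate.* Fix $\delta\in(0,1)$ and $\lambda=j/n_y\le1/96$. We show that, with confidence $1-\delta$,

$$
n_yL_y\le m_y+C\Big(K+\lambda m_y+\frac{\ln(e\Omega/\delta)}\lambda\Big).\tag{18}
$$

By Markov's inequality and a union bound, with confidence $1-\delta$ the variable in Eq. 12 is at most $2^{r+s}\Omega e^{Crs}/\delta$ for all permitted $r,s$.

If $\hat q<48\lambda$, then $m_y\ge n_y/2$, and so $n_yL_y\le n_y\le m_y+96\lambda m_y$. Otherwise take $r=\lceil\lambda K\rceil$ and $s=\lceil1/\hat q\rceil\le2/\hat q$. These values are permitted, and $G$ holds. Taking $j$-th roots and using $e^{-x}\ge1-x$ gives

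$$
\hat q-q\le\eta:=\frac{2\lambda m_y}{n_y}+\frac{\hat q\,(\ln(\Omega/\delta)+Crs)}j.
$$

Since $\hat qs\le2$ and $r\le\lambda K+1$, the quantity $n_y\eta$ is at most the second term of Eq. 18.

If $q=1-dL_y$, then $dL_y\le m_y/n_y+\eta$. If $q=1/(2s)\le\hat q/2$, then $\hat q\le2\eta$, and so $dL_y\le1\le m_y/n_y+2\eta$. Finally,

$$
1/d\le4,\qquad1/d-1\le8000\beta/\gamma,\qquad m_y\beta\le\|\boldsymbol\alpha\|_1.
$$

Thus $m_y/d\le m_y+8000K$, and dividing by $d$ proves Eq. 18.

Rounding $\lambda$ down to a multiple of $1/n_y$ extends Eq. 18 to all $\lambda\in[1/n_y,1/96]$. Whenever $\lambda n_y<1$ below, we use the trivial bound $n_yL_y\le1/\lambda$ instead.

*Step 2: choosing the rate.* Let $\ell=\ln(e/\Delta)$ for fixed parameters and $\ell=\ln(e\ln(en)/\Delta)$ for tuned ones. Apply Eq. 18 to every $\lambda=2^{-i}$, $i\ge7$, with $\delta=\lambda\Delta$. In both cases $\ln(e\Omega/\delta)\le C(\ell+\ln(1/\lambda))$. The rate $2^{-7}$ gives

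$$
n_yL_y\le C(m+K+\ell).\tag{19}
$$

Now let $\Lambda=\ell+\ln(m+1)$, and take the largest of these rates with $\lambda^2m\le\Lambda$. Then $1/\lambda\le128+2\sqrt{m/\Lambda}$, and so

$$
n_yL_y\le m_y+C\big(K+\sqrt{m\Lambda}+\Lambda\big).\tag{20}
$$

This covers tuned parameters, and the first entry of the minimum for fixed ones.

For the second entry, put, for $i\ge0$,

$$
\Lambda_i=\ell+\ln\frac{(i+1)\upsilon}\gamma,\qquad\lambda_i=\sqrt{\frac{2^i\Lambda_i}n},\qquad\delta_i=\frac\Delta{8(i+1)^2},
$$

and apply Eq. 18 whenever $\lambda_i\le1/96$. The identity $\ln n=2\ln(1/\lambda_i)+i\ln2+\ln\Lambda_i$ shows that $\ln(e\Omega/\delta_i)\le C\Lambda_i$.

For $m\ge1$, choose $i$ with $2^{-i-1}n<m\le2^{-i}n$. If $\lambda_i\le1/96$, Eq. 18 gives Eq. 20 with $\Lambda_i$ in place of $\Lambda$. If not, then $m\le96^2\Lambda_i$, and Eq. 19 gives the same conclusion. Since $i+1\le2\ln(en/m)$, Eq. 20 holds with the value of $\Lambda$ stated in the theorem. The failure probabilities, summed over both classes, are at most $\Delta/2$.

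*Step 3: combining the classes.* Let $P_y$ be the probability of label $y$, and let $\ell_0=\ln(4/\Delta)$. By the Chernoff bound, with confidence $1-\Delta/2$ both classes satisfy $nP_y\le n_y+\sqrt{2n_y\ell_0}+2\ell_0$. As $L_y\le1$,

$$
nL=\sum_ynP_yL_y\le\sum_y\Big(n_yL_y+\sqrt{2n_yL_y\ell_0}+2\ell_0\Big).
$$

Using Eq. 20 in the first term and Eq. 19 in the second yields Eq. 6. $\square$

**Proof of Theorem 2.** For fixed parameters, $\ln\omega\le m$, so $\ln\omega\le\sqrt{m\ln\omega}$. Also $m\ln\omega\le n\ln(e\upsilon/\gamma)$, because $x\ln\ln(e/x)\le1$ on $(0,1]$. Eq. 7 then follows from Eq. 6 if $\ln(e/\Delta)\le n$, and is trivial otherwise. For tuned parameters, use $\omega\le(n+1)\ln(en)$ instead.

Next, apply Eq. 7 with $\gamma=2^{-i}\upsilon$ and failure probability $2^{-i}\Delta$, for every $i\ge1$. As $m$ is non-increasing in $t$, Eq. 7 then holds for all $t\in[0,\upsilon)$ simultaneously, with a larger $C$. Since $L\le1$, its middle term may be truncated at one.

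Average this inequality over $t$ with distribution function $(t/\upsilon)^p$. The average of $m$ is at most $\|\boldsymbol\zeta\|_p^p/\upsilon^p$. The variable $T=p\gamma/\upsilon$ satisfies $K=k/T$ and $P[T\le w]\le w$ for $w\ge0$. Hence

$$
\mathbb E\min\{1,x/T\}\le x\ln(e/x)\quad(0<x\le1),\qquad\mathbb E\ln(\upsilon/\gamma)\le1+\ln p.
$$

Together with Jensen's inequality for the square root, these give Eq. 8. The averaging is done for a given sample, so it also applies when $p$ is tuned.

For Eq. 9, take $t=\upsilon(1-1/(4p))$ in Theorem 1. Then $K=4k$ and $m\le\frac43\|\boldsymbol\zeta\|_p^p/\upsilon^p$. Since $\omega\le m+1$, the term $C(\sqrt{m\Lambda}+\Lambda)$ is at most $m/2$ plus a constant multiple of $\ln(e/\Delta)$. $\square$

## 5. Tightness of the bound

### 5.1. Lower bounds

The following examples concern the exact $\ell_p$-SVDD solution in the pure one-class setting, with $B_\kappa=1$.

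**Theorem 5.** *Let $p\ge1$, $0<\upsilon\le1/2$ and $t=\upsilon(1-1/(2p))$, so that $K=2p/\upsilon$.*

*(a) If $200\le p/\upsilon\le n$, there are a distribution and a fixed $c_+$ for which, with probability at least $3/4$,*

$$
m=0\qquad\text{and}\qquad L\ge\frac{2\|\boldsymbol\zeta\|_p^p}{n\upsilon^p}+\frac p{10\upsilon n}.
$$

*(b) Let $\phi(\mathbf x)$ equal a unit vector $\mathbf e$ with probability $\pi$, and zero otherwise. Let $X$ count the training copies of $\mathbf e$, and let $pc_+t^{p-1}=2/n$. Whenever $X\le n/20$, we have $L=\pi$ and $m=X$.*

**Proof.** Note first that $(t/\upsilon)^{p-1}\ge1/2$.

(a) Put $\mu=p/(5\upsilon)\ge40$ and choose $c_+$ with $pc_+\upsilon^{p-1}=16/\mu$. With probability $\mu/n$, let $\phi(\mathbf x)$ be uniform among $100n^2$ orthonormal vectors, and otherwise let it be zero. By Chebyshev's inequality and a union bound, with probability at least $3/4$ the non-zero training vectors are distinct and their number $X$ lies in $[\mu/2,2\mu]$.

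Give each of them the multiplier $1/X$, and set $R^2=1-1/X-\zeta$. Here $\zeta=\upsilon(\mu/(16X))^{1/(p-1)}$ for $p>1$, and $\zeta=0$ for $p=1$. These vectors have $u=\zeta\le t$, and the origin has $u=\zeta+2/X-1<0$. Thus Eq. 4 holds, $m=0$ and $\|\boldsymbol\zeta\|_p^p/\upsilon^p\le\mu/16$.

Moreover, $1-\zeta/\upsilon\le\min\{1,\ln32/(p-1)\}<5/p$. Every unseen unit vector therefore has $u=\zeta+2/X\ge\zeta+5\upsilon/p>\upsilon$. Hence $L\ge0.99\mu/n$, which proves the claim.

(b) If the origin had $u>t$, the multipliers of its copies would sum to at least $1.9$. So the origin has $u\le t$.

Suppose that $\mathbf e$ had $u\le\upsilon$. The total multiplier $w$ of its copies would then be at most $4X/n\le1/5$. The origin would carry a positive multiplier, and so have $u\ge0$. But the violation of $\mathbf e$ exceeds that of the origin by $1-2w\ge3/5>\upsilon$, a contradiction. $\square$

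Part (a) shows that the terms $K/n$ in Eq. 6 and $k/n$ in Eq. 9 are of optimal order. In part (b), bounding $L$ amounts to bounding a binomial proportion from its count. This requires the usual deviation of order $(\sqrt{m\ln(1/\Delta)}+\ln(1/\Delta))/n$.

Only the factor $\omega$ inside the logarithm of Theorem 1 is left unmatched. For fixed parameters and bounded $\upsilon/\gamma$, it contributes at most an iterated logarithm of $n/m$, which is absent from Eqs. 7 and 9.

### 5.2. Discussion

In the pure one-class setting, the a priori bound on the centre is $B=B_\kappa$. For $\upsilon\le B_\kappa^2$ and $R^2\ge0$, the middle term of Eq. 1 is then at least $4^pk/\sqrt n$. Eq. 8 keeps the same first term and replaces this by $C(k/n)\ln(e+n/k)$. Its tuned version allows the bound itself to be minimised over $p$ and $c_\pm$ without a validation set.

For unit-length features in the same setting, $K=1/\gamma$. Compared with Eq. 2, Theorem 1 replaces $\gamma^{-2}\ln(e\gamma^2n)$ by $\gamma^{-1}$ and removes the factor $\gamma^{-2}$ from the square root. Take a constant training error, a constant confidence and $t=\upsilon/2$. To certify a generalisation gap of $\varepsilon$, Eq. 2 needs of order $\gamma^{-2}\varepsilon^{-2}$ samples, whereas Eq. 7 needs of order $\gamma^{-1}\varepsilon^{-1}+\varepsilon^{-2}$.

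The results have some limitations. They concern exact solutions, and the constants are large and have not been optimised. Uniform bounds can be smaller when the centre has a very small norm, or when negative samples make $\|\boldsymbol\alpha\|_1$ large. We do not know whether the factor $\omega$ in Eq. 6, or the logarithm in the middle term of Eq. 8, can be removed.

## 6. Conclusion

We bounded the error of $\ell_p$-SVDD through its optimality conditions. Beyond the training margin error and a sampling term, learning the sphere costs $O(B_\kappa^2\|\boldsymbol\alpha\|_1/(\gamma n))$. This order is optimal for every $p$, and it is unchanged when the parameters are tuned on the training set. In the slack norm form of the bound, the exponential dependence on $p$ becomes a linear one, which is necessary.
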